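\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,bm,booktabs,stmaryrd,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
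\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{\partial^{\circ}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Safeguarded extended ASAP]{A safeguarded extended ASAP algorithm: deterministic Goldstein stationarity for blockwise semiconvex Lipschitz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extended alternating structure-adapted proximal gradient algorithm (eASAP) of Gao, Cui, Zhang and Han treats a nonsmooth coupling one block at a time. Its convergence theory requires a product inclusion for partial subdifferentials and an Aubin property. Both can fail for the coupling $|x-y|$, and eASAP can then stop at a noncritical point. We give a deterministic safeguard that requires neither.

Suppose that the objective is lower bounded, and that near the initial sublevel set it is Lipschitz and semiconvex in each of its $p$ blocks, with known constants. The safeguarded algorithm finds a $(\delta,\eps)$-Goldstein stationary point with $O(\delta^{-1}\eps^{-3})$ Clarke subgradients and $\widetilde O(p\,\delta^{-1}\eps^{-3})$ exact function values, whatever the dimension $N$. Without subgradients, $\widetilde O(N\delta^{-1}\eps^{-3})$ values suffice. For general Lipschitz functions, deterministic methods are known to need a number of queries exponential in $N$. The main tool is a constructive mean value theorem, obtained from a Gauss--Seidel sweep through nested scales. If the objective is also definable and the iterates are bounded, they have finite length and converge to a Clarke critical point. The results extend to blockwise differences of convex functions whose components are Lipschitz and can be evaluated.
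\end{abstract}

\maketitle

\section{Introduction}

We study the structured optimization problem
\begin{align}\label{P0}
\min_{\bz=(\bx,\by)\in\R^N} J(\bz):=F(\bx_1,\ldots,\bx_s)+G(\by_1,\ldots,\by_{p-s})+H(\bx,\by),
\end{align}
where $F$ and $G$ are continuously differentiable and the coupling $H$ may be nonconvex, nonsmooth and nonseparable. The $p$ blocks of $\bz$ are also written $\bz_1,\ldots,\bz_p$. Such problems arise in imaging \cite{NT19}, tensor factorization \cite{XY13} and multimodal data fusion \cite{FCC16}.

The usual methods for \eqref{P0} update one block at a time. For smooth couplings, the Kurdyka--{\L}ojasiewicz (K{\L}) property gives convergence of proximal alternating minimization \cite{ABRS10} and of its linearized version \cite{BST14}. The ASAP algorithm of Nikolova and Tan \cite{NT19} linearizes $F$ and $G$ instead, and its global convergence uses a splitting of $H$ into a nonsmooth and a partially differentiable term. Latafat, Themelis and Patrinos \cite{LTP22} allow a nonseparable nonsmooth term, but use its full proximal mapping.

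Gao, Cui, Zhang and Han \cite{GCZH24} introduced the multiblock extension eASAP, aiming at couplings that are regular in each block separately. They assume blockwise restricted prox-regularity, and blockwise semiconvexity for their sublinear rate. Their global convergence theorem also has two hypotheses that link the blocks:
\begin{itemize}
\item[(P)] $\partial_{\bz_1}H\times\cdots\times\partial_{\bz_p}H\subset\partial H$;
\item[(A)] each $\partial_{\bz_i}J$ has the Aubin property around $(\bz,\bm 0)$ whenever $\bz$ is blockwise stationary.
\end{itemize}
These exclude the simplest nonsmooth coupling. For
\[
J(x,y)=\tfrac18(x-2)^2+\tfrac18(y-2)^2+|x-y|,
\]
the origin is a fixed point of eASAP for all stepsizes, while the only critical point is $(2,2)$. Thus (P) fails. So does (A), since $\partial_xJ(t,0)=\{\frac12+\frac t4\}$ for $t>0$. Stalling of this kind is classical \cite{Warga63}. We ask whether blockwise regularity alone lets a deterministic method reach \emph{joint} stationarity at polynomial cost.

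For Lipschitz functions, the standard finite-time target is a $(\delta,\eps)$-stationary point in the sense of Goldstein \cite{Gold77}; see Definition \ref{def:gold}. Getting close to a point with a small subgradient is intractable in general \cite{KS22}. Randomized methods reach Goldstein's target with $\widetilde O(\delta^{-1}\eps^{-3})$ first-order queries \cite{ZLJSJ20,DDLPY22,TZS22}, or with $O(N\delta^{-1}\eps^{-3})$ function values \cite{KS24}. Deterministic methods have no dimension-free bound \cite{JKLSZ23,TS24}, and Kornowski \cite{Kor26} and Ding and Yuan \cite{DY26} recently proved that they need $\exp(\Omega(N))$ queries.

The closest positive results replace random sampling by bisection along a line. They pay for a \emph{joint} modulus of the objective: the Lipschitz constant of its gradient \cite{JKLSZ23}, its weak convexity constant \cite{DDLPY22}, or its nonconvexity along arbitrary segments \cite{KL24}. Blockwise convexity bounds none of these, even for two scalar blocks (Example \ref{ex:osc}). Indeed, a separately convex function need not be a difference of convex functions \cite{CFM05}.

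We answer the question affirmatively by adding a safeguard to eASAP. Assume that $J$ is lower bounded, and that near the initial sublevel set it is Lipschitz and blockwise semiconvex with known constants. More generally, $J$ may be a blockwise difference of convex functions with Lipschitz components that can be evaluated (Assumption \ref{ass}). Our contributions are as follows.
\begin{enumerate}
\item[1.] Constructive mean value theorem. Given a segment, a Gauss--Seidel sweep uses $\widetilde O(p)$ function values to find a nearby ball on which \emph{every} Clarke subgradient satisfies the mean value inequality, up to a prescribed error (Theorem \ref{thm:mvt}).

\item[2.] Deterministic complexity. A $(\delta,\eps)$-stationary point is found with $O(\delta^{-1}\eps^{-3})$ Clarke subgradients and $\widetilde O(p\,\delta^{-1}\eps^{-3})$ values, independently of the block sizes. Without subgradients, $\widetilde O(N\delta^{-1}\eps^{-3})$ values suffice (Theorem \ref{thm:cx}). Taking scalar blocks shows that convexity in each coordinate already removes the exponential barrier of \cite{Kor26,DY26}.

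\item[3.] Global convergence without (P) and (A). If $J$ is definable, for instance semialgebraic, then a bounded sequence of iterates has finite length and converges to a Clarke critical point. The limit is critical for the limiting subdifferential if $H$ is convex, or if $J$ is blockwise semiconvex and (P) holds (Theorem \ref{thm:conv}).
\end{enumerate}
Table \ref{tab} compares the bounds. Ours count exact function values. The results cover the Laplacian and uniform couplings that motivate \cite{GCZH24}, but not the non-Lipschitz Cauchy-type coupling listed there.

\begin{table}[ht]
\caption{Queries needed for $(\delta,\eps)$-stationarity of a Lipschitz function. The symbol $\widetilde O$ hides logarithms, including that of the relevant modulus.}\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
Extra structure & Method & Oracle & Queries & Source\\
\midrule
none & randomized & first-order & $\widetilde O(\delta^{-1}\eps^{-3})$ & \cite{ZLJSJ20,DDLPY22,TZS22}\\
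none & randomized & values & $O(N\delta^{-1}\eps^{-3})$ & \cite{KS24}\\
none & deterministic & local & $\exp(\Omega(N))$ & \cite{Kor26,DY26}\\
Lipschitz gradient & deterministic & first-order & $\widetilde O(\delta^{-1}\eps^{-3})$ & \cite{JKLSZ23}\\
blockwise semiconvex & deterministic & first-order & $\widetilde O(p\,\delta^{-1}\eps^{-3})$ & Theorem \ref{thm:cx}\\
blockwise semiconvex & deterministic & values & $\widetilde O(N\delta^{-1}\eps^{-3})$ & Theorem \ref{thm:cx}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The minimum-norm loop is that of \cite{ZLJSJ20,DDLPY22}, and bisection on average slopes appears in \cite{DDLPY22,JKLSZ23,KL24}. Treating directions successively at separated scales underlies lexicographic differentiation \cite{Nes05}, discrete gradients \cite{BKS08} and the convexity theorem of Kirchheim and Kristensen \cite{KK16}. Our selection rule is a pessimistic estimator in the sense of Raghavan \cite{Rag88}. The new step is to bisect two parallel segments together and to choose between them by a second difference within one block. For definable functions with a joint subgradient oracle, convergence of bounded subgradient sequences with stepsizes of order $1/k$ is due to Lai and Song \cite{LS25}.

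Section \ref{sec:pre} collects preliminaries, and Section \ref{sec:alg} states the algorithm. Section \ref{sec:an} proves its convergence and complexity. Section \ref{sec:app} treats coupled tensor decomposition, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\B^r(\bc)$ for the open ball with center $\bc$ and radius $r$, and $\be_1,\ldots,\be_N$ for the standard basis. The coordinate subspace of block $i$ is $E_i$, so that $\R^N=E_1\oplus\cdots\oplus E_p$.

\subsection{Subdifferentials and stationarity}
Let $f$ be locally Lipschitz. Its limiting subdifferential is $\partial f$, and $\partial_{\bz_i}f$ is the limiting subdifferential in block $i$. The Clarke subdifferential $\pc f(\bz)$ is the convex hull of all limits of gradients at differentiability points tending to $\bz$. It contains $\partial f(\bz)$, is compact, and is upper semicontinuous in $\bz$. We put $\pc f(B):=\bigcup_{\bz\in B}\pc f(\bz)$. Lebourg's mean value theorem gives $f(\bb)-f(\ba)=\langle\bg,\bb-\ba\rangle$ for some $\bg\in\pc f([\ba,\bb])$. See \cite[Chapter 2]{Clarke83}.

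\begin{definition}[\cite{Gold77,ZLJSJ20}]\label{def:gold}
Let $\partial_\delta f(\bz):=\conv\pc f(\B^\delta(\bz))$. The point $\bz$ is $(\delta,\eps)$-stationary if $\partial_\delta f(\bz)$ contains a vector of norm at most $\eps$. It is Clarke critical if $\bm 0\in\pc f(\bz)$.
\end{definition}

\begin{lemma}\label{lem:lim}
If $\bz^k\to\bz^*$ and $\bz^k$ is $(\delta_k,\eps_k)$-stationary with $\delta_k,\eps_k\to0$, then $\bz^*$ is Clarke critical.
\end{lemma}
\begin{proof}
Let $\eta>0$. By upper semicontinuity, the convex set $\pc f(\bz^*)+\B^\eta(\bm 0)$ contains $\partial_{\delta_k}f(\bz^k)$ for large $k$. Hence $\pc f(\bz^*)$ is at distance at most $\eta$ from $\bm 0$. Let $\eta\to0$.
\end{proof}

\subsection{Blockwise semiconvexity}
A function is \emph{convex in block $i$} on a ball if it is convex on every segment of that ball parallel to $E_i$. It is \emph{blockwise semiconvex} with modulus $\alpha\ge0$ if adding $\frac\alpha2\|\cdot\|^2$ makes it convex in every block. This permits arbitrarily fast oscillation in other directions.

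\begin{example}\label{ex:osc}
Let $\phi:=\cosh^{-2}$ and, for $h>0$,
\[
H_h(x,y):=9h\log\cosh\frac{x-y}{h}+h\,\phi\Big(\frac{x-y}{h}\Big)\sin\frac{x+y}{h}.
\]
We have $(\log\cosh)''=\phi$, $|\phi'|\le2\phi$ and $|\phi''|\le4\phi$. So both pure second derivatives of $H_h$ are at least $(9-4-4-1)\phi/h=0$. Thus $H_h$ is convex in each variable, and its Lipschitz constant does not depend on $h$. But $H_h(t,t)=h\sin(2t/h)$, so the three joint moduli mentioned in the introduction are unbounded as $h\to0$.
\end{example}

For a unit vector $\bv$ and an open ball $B$, let $\osc_{\bv}(f,B)$ be the diameter of the set of difference quotients
\[
Q_{\bv}(f,B):=\Big\{\frac{f(\ba+t\bv)-f(\ba)}{t}\;\Big|\;t>0,\ \ba\in B,\ \ba+t\bv\in B\Big\}.
\]
It is a seminorm in $f$ and is nondecreasing in $B$. We compare it with the second difference
\[
D_{h,\bv}f(\bc):=\frac{f(\bc+h\bv)-2f(\bc)+f(\bc-h\bv)}{h}.
\]

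\begin{lemma}\label{lem:osc}
Let $f$ be $M$-Lipschitz on an open ball $B$, let $\bv$ be a unit vector, and let $h>0$.
\begin{itemize}
\item[(i)] For $\bg\in\pc f(B)$, the number $\langle\bg,\bv\rangle$ lies between the infimum and the supremum of $Q_{\bv}(f,B)$.
\item[(ii)] If $\bc-h\bv$ and $\bc+2h\bv$ lie in $B$, then $D_{h,\bv}f(\bc)+D_{h,\bv}f(\bc+h\bv)\le\osc_{\bv}(f,B)$.
\item[(iii)] If $f$ is convex in block $i$ on $B$, $\bv\in E_i$ and $\B^{h+\rho}(\bc)\subset B$, then
\[
\osc_{\bv}(f,\B^\rho(\bc))\le D_{h,\bv}f(\bc)+4M\rho/h .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The claim holds for gradients, and it is preserved by limits and convex combinations.

(ii) The sum equals $\frac{f(\bc+2h\bv)-f(\bc+h\bv)}{h}-\frac{f(\bc)-f(\bc-h\bv)}{h}$, a difference of two elements of $Q_{\bv}(f,B)$.

(iii) Let $\ba$ and $\bb=\ba+t\bv$ lie in $\B^\rho(\bc)$, with $t>0$. Convexity along $\bv$ gives
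\[
\frac{f(\ba)-f(\ba-h\bv)}{h}\le\frac{f(\bb)-f(\ba)}{t}\le\frac{f(\bb+h\bv)-f(\bb)}{h}.
\]
Replacing $\ba$ and $\bb$ by $\bc$ changes each outer quotient by at most $2M\rho/h$. The two resulting quotients differ by $D_{h,\bv}f(\bc)$.
\end{proof}

\subsection{Definable functions}
Definable means definable in a fixed o-minimal structure on the real field; semialgebraic functions are the main example. We use the following facts.
\begin{itemize}
\item[(D1)] Sets described by first-order formulas in definable data are definable, and a definable family of nonempty sets has a definable selection \cite{DM96}.
\item[(D2)] A definable function on $(0,1)$ is $C^1$ and monotone on some $(0,t_0)$. A semialgebraic one vanishes near $0$ or is asymptotic to $ct^a$ with $c\neq0$ \cite{DM96}.
\item[(D3)] A locally Lipschitz definable function has finitely many Clarke critical values \cite{BDLS07}.
\item[(D4)] For such a function $f$ and an absolutely continuous curve $\bz(\cdot)$, for almost every $t$ we have $(f\circ\bz)'(t)=\langle\bg,\bz'(t)\rangle$ for all $\bg\in\pc f(\bz(t))$ \cite[Theorem 5.8]{DDKL20}.
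\end{itemize}

\section{Safeguarded extended ASAP algorithm}\label{sec:alg}

Fix an initial point $\bz^0$, and put $\Delta:=J(\bz^0)-\inf J$.

\begin{assumption}\label{ass}
The functions $F,G$ are continuously differentiable, $H$ is locally Lipschitz, and $H$ and $J$ are lower bounded. Constants $0<L\le M$ are known such that, for every $\bar\bz$ with $J(\bar\bz)\le J(\bz^0)$:
\begin{itemize}
\item[(i)] $J$ is $L$-Lipschitz on $\B^1(\bar\bz)$;
\item[(ii)] for each $i$ a function $R_i$, possibly depending on $\bar\bz$, is available such that $R_i$ and $J+R_i$ are $M$-Lipschitz and convex in block $i$ on $\B^1(\bar\bz)$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:semi}
If (i) holds and $J$ is blockwise semiconvex with modulus $\alpha$ on these balls, then (ii) holds with
\[
R_i(\bz)=\tfrac\alpha2\|\bz-\bar\bz\|^2,\qquad M=L+\alpha .
\]
This covers a blockwise semiconvex $H$ together with functions $F,G$ whose partial gradients are uniformly Lipschitz in their own blocks, as in \cite{GCZH24}. A constant $L$ as in (i) exists whenever the initial sublevel set is bounded.
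\end{remark}

An \emph{evaluation} is the exact computation of $J$ and one $R_i$ at one point. There are two modes. In the \emph{subgradient mode}, an oracle also returns an arbitrary element of $\pc J$ at a requested point, and we set $\nu:=p$. Under (P), concatenated partial subgradients provide such an oracle. In the \emph{value mode} there is no such oracle, and we set $\nu:=N$. For tolerances $\delta\in(0,1]$ and $\eps\in(0,L]$, let
\begin{align}\label{q}
q:=2\big\lceil\log_2(352\,\nu M/\eps)\big\rceil,\qquad\theta:=2^{-q}.
\end{align}

The safeguard works with nested balls. Given a vector $\bw$ with $\|\bw\|\le1$, the \emph{slope} of $f$ on $\B^r(\bc)$ is
\[
S_f(\bc,r):=\frac{f(\bc+\frac r2\bw)-f(\bc-\frac r2\bw)}{r}.
\]
Algorithm \ref{alg:split} forms two small balls, displaced from each other within one block, and keeps one of them. Algorithm \ref{alg:probe} applies it to the blocks in Gauss--Seidel order. In a call \textsc{Probe}$(\bz,\bw)$, the functions $R_i$ are those for $\bar\bz=\bz$.

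\begin{algorithm}[ht]
\caption{\textsc{Split}$(\bc,r;\bw,\bv,\lambda)$, for a unit vector $\bv\in E_i$ and $\lambda\in[0,1]$.}\label{alg:split}
\begin{algorithmic}[1]
\STATE Put $h:=\theta r$, $\bar J:=\frac12\big[J(\cdot-\frac h2\bv)+J(\cdot+\frac h2\bv)\big]$ and $(\bar\bc,\rho):=(\bc,r)$.
\FOR{$l=1,\ldots,2q$}
\STATE Replace $(\bar\bc,\rho)$ by whichever of $(\bar\bc\pm\frac\rho4\bw,\frac\rho2)$ has the larger slope $S_{\bar J}$.
\ENDFOR
\STATE Put $\bc^\pm:=\bar\bc\pm\frac h2\bv$ and $\kappa^\pm:=D_{h,\bv}(J+2R_i)(\bc^\pm)$.
\RETURN the pair $(\bc^\pm,\rho)$ with the larger value of $S_J(\bc^\pm,\rho)-\lambda\kappa^\pm$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(\bz,\bw)$, for a unit vector $\bw$.}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Write $\bw=\sum_{i=1}^p\beta_i\bv_i$ with unit vectors $\bv_i\in E_i$ and $\beta_i\in[0,1]$. Put $(\bc,r):=(\bz+\frac\delta4\bw,\frac\delta2)$.
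\FOR{$i=1,\ldots,p$}
\STATE For $l=1,\ldots,q$, set $(\bc,r)\leftarrow\textsc{Split}(\bc,r;\bw,\bv_i,\beta_i2^{l-q})$.
\ENDFOR
\STATE In the subgradient mode, \textbf{return} any $\hat\bg\in\pc J(\bc)$.
\FOR{$j=1,\ldots,N$}
\STATE Repeat $q$ times: $(\bc,r)\leftarrow\textsc{Split}(\bc,r;\bm 0,\be_j,1)$.
\ENDFOR
\RETURN the vector $\hat\bg$ with entries $\hat g_j=\frac2r\big[J(\bc+\frac r2\be_j)-J(\bc)\big]$.
\end{algorithmic}
\end{algorithm}

Ties are broken by any fixed rule. When $\bw=\bm 0$, all slopes vanish and the loop in Algorithm \ref{alg:split} needs no evaluations.

Let $\Phi(\bz):=F(\bx)+G(\by)$. One \emph{eASAP cycle} \cite{GCZH24} from $\bz^k$, with parameters $\tau_i^k>0$, computes
\begin{align}\label{cycle}
\tilde\bz_i\in\argmin_{\bu}\Big\{H(\tilde\bz_{<i},\bu,\bz^k_{>i})+\langle\nabla_{\bz_i}\Phi(\tilde\bz_{<i},\bz^k_{\ge i}),\bu\rangle+\frac{\tau_i^k}{2}\|\bu-\bz_i^k\|^2\Big\}
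\end{align}
for $i=1,\ldots,p$. The minimizers exist because $H$ is continuous and lower bounded. We call a point $\bz'$ \emph{acceptable} at iteration $k$ if
\begin{align}\label{test}
J(\bz')\le J(\bz^k)-\frac\eps8\max\Big\{\|\bz'-\bz^k\|,\frac\delta2\Big\}.
\end{align}
Algorithm \ref{alg:main} keeps the eASAP cycle when it is acceptable and calls the safeguard otherwise.

\begin{algorithm}[ht]
\caption{Safeguarded eASAP for solving \eqref{P0}.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bz^0$, $\delta_0\in(0,1]$ and $\eps_0\in(0,L]$. Set $(\delta,\eps):=(\delta_0,\eps_0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $\tilde\bz$ by \eqref{cycle}.
\IF{$\tilde\bz$ is acceptable}
\STATE $\bz^{k+1}:=\tilde\bz$.
\ELSE
\STATE $\bd:=\textsc{Probe}(\bz^k,\be_1)$.
\WHILE{$\|\bd\|>\eps/2$ and $\bz^k-\frac\delta2\bd/\|\bd\|$ is not acceptable}
\STATE $\hat\bg:=\textsc{Probe}(\bz^k,-\bd/\|\bd\|)$. Replace $\bd$ by the point of least norm in $[\bd,\hat\bg]$.
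\ENDWHILE
\STATE If $\|\bd\|>\eps/2$, set $\bz^{k+1}:=\bz^k-\frac\delta2\bd/\|\bd\|$.
\STATE Otherwise take a \emph{null step}: $\bz^{k+1}:=\bz^k$ and $(\delta,\eps)\leftarrow(\delta/4,\eps/2)$, with $q,\theta$ updated by \eqref{q}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Stage $j$} consists of the iterations that begin with $(\delta,\eps)=(\delta_j,\eps_j):=(4^{-j}\delta_0,2^{-j}\eps_0)$. If it ends, it does so with a null step, and $\bu^j$ denotes the iterate at that step.

\begin{remark}
The analysis uses the cycle \eqref{cycle} only through the test \eqref{test}. Hence any positive parameters $\tau_i^k$ are allowed, and the cycle may be inexact or omitted. Omitting it in the value mode gives a method that uses evaluations only.
\end{remark}

\section{Convergence analysis}\label{sec:an}

We first prove the mean value property of Algorithm \ref{alg:probe}. We then derive the descent property, the convergence of the iterates and the complexity of Algorithm \ref{alg:main}.

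\subsection{Mean value property of Algorithm \ref{alg:probe}}
Fix $\bz$ with $J(\bz)\le J(\bz^0)$. For a unit vector $\bv\in E_i$ and a ball $B=\B^r(\bc)\subset\B^1(\bz)$, define
\[
\omega_{\bv}(\bc,r):=\osc_{\bv}(J+R_i,B)+\osc_{\bv}(R_i,B).
\]
This quantity does not increase on passing to a smaller ball inside $B$, and
\begin{align}\label{omega}
\osc_{\bv}(J,B)\le\omega_{\bv}(\bc,r)\le4M .
\end{align}
The algorithm never computes $\omega_{\bv}$. The point of the next lemma is that, on average over the two candidate balls, the slope is almost preserved while $\omega_{\bv}$ is almost halved.

\begin{lemma}\label{lem:split}
Suppose that Assumption \ref{ass} holds, $\B^r(\bc)\subset\B^1(\bz)$ and $\|\bw\|\le1$. The output $(\bc',r')$ of \textsc{Split}$(\bc,r;\bw,\bv,\lambda)$ satisfies $\B^{r'}(\bc')\subset\B^r(\bc)$ and
\begin{align}\label{key}
S_J(\bc',r')-\lambda\,\omega_{\bv}(\bc',r')\ \ge\ S_J(\bc,r)-\frac\lambda2\,\omega_{\bv}(\bc,r)-9M\theta .
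\end{align}
The call uses at most $4q+8$ evaluations, and at most $4$ if $\bw=\bm 0$.
\end{lemma}
\begin{proof}
After the loop, $r'=\rho=\theta^2r=\theta h$ and $\|\bar\bc-\bc\|\le r/2$. Since $\theta\le1/4$, we have $r/2+3h/2+r'<r$. Therefore
\begin{align}\label{inside}
\B^{h+r'}(\bc^\pm)\subset\B^r(\bc),
\end{align}
and all evaluation points lie in $\B^r(\bc)$.

At the points $\bc\pm\frac r2\bw$ we have $|\bar J-J|\le Lh/2$, so $S_{\bar J}(\bc,r)\ge S_J(\bc,r)-L\theta$. The slope over a segment is the mean of the slopes over its halves, so the loop never decreases $S_{\bar J}$. Hence
\begin{align}\label{avgS}
\tfrac12\big[S_J(\bc^-,r')+S_J(\bc^+,r')\big]=S_{\bar J}(\bar\bc,r')\ge S_J(\bc,r)-M\theta .
\end{align}

Next note that $\bc^+=\bc^-+h\bv$. Apply parts (ii) and (iii) of Lemma \ref{lem:osc} to $J+R_i$ and to $R_i$, which \eqref{inside} permits, and add the results. This gives
\begin{align}\label{avgK}
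\kappa^-+\kappa^+\le\omega_{\bv}(\bc,r),\qquad \omega_{\bv}(\bc^\pm,r')\le\kappa^\pm+8M\theta .
\end{align}
The larger of the two numbers $S_J(\bc^\pm,r')-\lambda\kappa^\pm$ is at least their mean. By \eqref{avgS} and the first part of \eqref{avgK}, this mean is at least $S_J(\bc,r)-M\theta-\frac\lambda2\omega_{\bv}(\bc,r)$. The second part of \eqref{avgK} and $\lambda\le1$ now give \eqref{key}.

The loop needs $\bar J$ at $2q+2$ points, and these evaluations also give $S_J(\bc^\pm,r')$. The numbers $\kappa^\pm$ need four more.
\end{proof}

\begin{theorem}\label{thm:mvt}
Suppose that Assumption \ref{ass} holds, $J(\bz)\le J(\bz^0)$ and $\|\bw\|=1$. Put
\[
S_0:=\frac{J(\bz+\frac\delta2\bw)-J(\bz)}{\delta/2}.
\]
\begin{itemize}
\item[(i)] The first loop of \textsc{Probe}$(\bz,\bw)$ uses at most $pq(4q+8)$ evaluations. It ends with a ball $B\subset\B^\delta(\bz)$ such that
\[
\langle\bg,\bw\rangle\ge S_0-\eps/16\qquad\text{for all }\bg\in\pc J(B).
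\]
\item[(ii)] The rest of the call uses one subgradient in the subgradient mode, and at most $4Nq+N+1$ evaluations in the value mode. In both modes, the output $\hat\bg$ is within distance $\eps/16$ of an element of $\partial_\delta J(\bz)$, and $\langle\hat\bg,\bw\rangle\ge S_0-\eps/8$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The initial ball lies in $\B^\delta(\bz)$ and has slope $S_0$. Later balls are nested by Lemma \ref{lem:split}. Let $S_i$ and $\omega_i$ be the values of $S_J$ and $\omega_{\bv_i}$ just after block $i$ has been treated.

Within block $i$ the weight $\lambda$ doubles at each call, from $2\beta_i\theta$ up to $\beta_i$. So the $q$ inequalities \eqref{key} telescope. Bounding the initial value of $\omega_{\bv_i}$ by \eqref{omega}, we get
\[
S_i-\beta_i\omega_i\ge S_{i-1}-4M\beta_i\theta-9qM\theta\ge S_{i-1}-13qM\theta .
\]
Since $q\ge4$, we have $q\theta\le2^{-q/2}\le\eps/(352\nu M)$. Summing over $i$ and using $p\le\nu$ yields
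\begin{align}\label{tele}
S_p-\sum_{i=1}^p\beta_i\omega_i\ge S_0-13pqM\theta\ge S_0-\frac{\eps}{16}.
\end{align}

Let $B$ be the last ball. By nestedness and \eqref{omega}, $\osc_{\bv_i}(J,B)\le\omega_i$ for every $i$. By Lebourg's theorem, $S_p=\langle\bg',\bw\rangle$ for some $\bg'\in\pc J(B)$. For any $\bg\in\pc J(B)$, Lemma \ref{lem:osc}(i) then gives
\[
\langle\bg,\bw\rangle=S_p+\sum_{i=1}^p\beta_i\langle\bg-\bg',\bv_i\rangle\ge S_p-\sum_{i=1}^p\beta_i\omega_i .
\]
Together with \eqref{tele}, this proves (i).

(ii) In the subgradient mode the claim follows from (i). In the value mode, each $\be_j$ belongs to some $E_i$, and \eqref{key} with $\bw=\bm 0$ and $\lambda=1$ reads
\[
\omega_{\be_j}(\bc',r')\le\tfrac12\omega_{\be_j}(\bc,r)+9M\theta .
\]
After $q$ calls, $\omega_{\be_j}\le4M\theta+18M\theta=22M\theta$, and this bound persists on later balls. Let $\B^r(\bc)\subset B$ be the final ball, and take $\bg\in\pc J(\bc)$. Since $\hat g_j\in Q_{\be_j}(J,\B^r(\bc))$, Lemma \ref{lem:osc}(i) and \eqref{omega} give $|\hat g_j-g_j|\le22M\theta$. Thus $\|\hat\bg-\bg\|\le22\sqrt N M\theta\le\eps/16$, because $\nu=N$. Applying (i) to $\bg$ gives the last inequality. The evaluation counts follow from Lemma \ref{lem:split}.
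\end{proof}

\subsection{Descent property and subsequential convergence}

\begin{lemma}\label{lem:desc}
Under Assumption \ref{ass}, Algorithm \ref{alg:main} has the following properties.
\begin{itemize}
\item[(i)] An iteration of stage $j$ calls \textsc{Probe} at most $82L^2/\eps_j^2$ times.
\item[(ii)] Every iteration of stage $j$ satisfies $J(\bz^{k+1})\le J(\bz^k)-\frac{\eps_j}{8}\|\bz^{k+1}-\bz^k\|$.
\item[(iii)] Stage $j$ ends after at most $1+16\Delta/(\delta_j\eps_j)$ iterations, and $\bu^j$ is $(\delta_j,\eps_j)$-stationary.
\item[(iv)] Every cluster point of $\{\bu^j\}_{j=0}^\infty$ is Clarke critical.
\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $j$. Every step is null or satisfies \eqref{test}. This gives (ii) and keeps the iterates in the initial sublevel set, so Theorem \ref{thm:mvt} applies at each $\bz^k$.

The vector $\bd$ is a convex combination of outputs of \textsc{Probe}. Hence it is within $\eps/16$ of an element of $\partial_\delta J(\bz^k)$. In particular, $\|\bd\|$ and $\|\hat\bg\|$ are at most $17L/16$, so $\|\hat\bg-\bd\|^2\le5L^2$.

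Inside the while loop, the failure of \eqref{test} means that $S_0>-\eps/8$ for $\bw=-\bd/\|\bd\|$. Theorem \ref{thm:mvt}(ii) gives $\langle\hat\bg,\bd\rangle\le\frac\eps4\|\bd\|\le\frac12\|\bd\|^2$. For $t=\|\bd\|^2/(10L^2)\in[0,1]$ it follows that
\[
\|\bd+t(\hat\bg-\bd)\|^2\le(1-t)\|\bd\|^2+5L^2t^2=\|\bd\|^2\Big(1-\frac{\|\bd\|^2}{20L^2}\Big).
\]
So each pass increases $\|\bd\|^{-2}$ by at least $1/(20L^2)$. There are thus at most $\lceil80L^2/\eps^2\rceil$ passes, and (i) follows because $\eps\le L$.

A step that is not null decreases $J$ by at least $\delta\eps/16$, which bounds the number of iterations in a stage. At a null step $\|\bd\|\le\eps/2$, so $\partial_\delta J(\bz^k)$ contains a vector of norm at most $\eps/2+\eps/16$. This proves (iii). Part (iv) follows from Lemma \ref{lem:lim}.
\end{proof}

\subsection{Convergence of the iterative sequence}
The K{\L} inequality concerns subgradients at a single point, while Lemma \ref{lem:desc} gives a convex combination of subgradients at several points. The following substitute adapts the curve selection argument of \cite{Kur98,BDLS07}.

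\begin{lemma}\label{lem:KL}
Let $J$ be locally Lipschitz and definable, let $\Omega$ be a closed ball, and let $J^*\in\R$ and $L>0$. There is $\eta>0$ such that the function
\[
\psi(t):=\sup\big\{J(\bz)-J^*\ \big|\ \bz\in\Omega\text{ is }(t^2,Lt)\text{-stationary},\ J^*\le J(\bz)\le J^*+\eta\big\},
\]
with $\sup\emptyset:=0$, satisfies $\sum_{j\ge0}2^j\psi(2^{-j})<\infty$. If $J$ is semialgebraic, then $\psi(t)=O(t^{1+\gamma})$ as $t\downarrow0$ for some $\gamma>0$.
\end{lemma}
\begin{proof}
By (D3), choose $\eta$ so that $(J^*,J^*+\eta]$ contains no Clarke critical value. The function $\psi$ is definable and nondecreasing. We may assume that $\psi(t)>0$ for all $t>0$.

By (D1) and Carath\'eodory's theorem, there are definable maps $\bz(t)\in\Omega$, $\ba_l(t)$, $\bg_l(t)\in\pc J(\ba_l(t))$ and convex weights $\lambda_l(t)$, for $l=0,\ldots,N$, such that
\[
\tfrac12\psi(t)\le J(\bz(t))-J^*\le\eta,\qquad \|\ba_l(t)-\bz(t)\|<t^2,\qquad \Big\|\sum_l\lambda_l(t)\bg_l(t)\Big\|\le Lt .
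\]
By (D2), on some interval $(0,t_0)$ the maps $\bz$, $\ba_l$, $J\circ\bz$ and $J\circ\ba_l$ are $C^1$, and the coordinates of $\bz$ are monotone. Hence $\int_0^{t_0}\|\bz'\|<\infty$, and $\bz(t)$ has a limit as $t\downarrow0$. This limit is Clarke critical by Lemma \ref{lem:lim}. The choice of $\eta$ then forces $J(\bz(t))\to J^*$.

If a definable $C^1$ function $u$ is $O(t^2)$, then $u'(t)=O(t)$. Indeed, $u'(t)/t$ has a limit in $[-\infty,\infty]$ by (D2), and this limit is finite by l'H\^opital's rule. Apply this to the coordinates of $\ba_l-\bz$ and to $J\circ\ba_l-J\circ\bz$. Using (D4) and the boundedness of $\bg_l$, we get for almost every small $t$ and every $l$
\[
(J\circ\bz)'=(J\circ\ba_l)'+O(t)=\langle\bg_l,\ba_l'\rangle+O(t)=\langle\bg_l,\bz'\rangle+O(t).
\]
Average these identities with the weights $\lambda_l$. After decreasing $t_0$, we obtain a constant $C$ with
\[
|(J\circ\bz)'(t)|\le t\,\chi(t)\quad\text{a.e. on }(0,t_0),\qquad \chi:=L\|\bz'\|+C .
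\]
The function $\chi$ is integrable, and $\psi(t)\le2\int_0^t\xi\chi(\xi)\,d\xi$ for $t<t_0$. The sum of $2^j$ over the $j\ge0$ with $2^{-j}\ge\xi$ is at most $2/\xi$. Therefore
\[
\sum_{j:\,2^{-j}<t_0}2^j\psi(2^{-j})\le4\int_0^{t_0}\chi(\xi)\,d\xi<\infty .
\]
In the semialgebraic case $\psi(t)\sim ct^a$ by (D2), and convergence of the series forces $a>1$.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} holds, $J$ is definable, and the sequence $\{\bz^k\}_{k=0}^\infty$ generated by Algorithm \ref{alg:main} in either mode is bounded.
\begin{itemize}
\item[(i)] The sequence has finite length: $\sum_{k}\|\bz^{k+1}-\bz^k\|<\infty$.
\item[(ii)] It converges to a Clarke critical point $\bz^*$ of $J$.
\item[(iii)] We have $\bm 0\in\partial J(\bz^*)$ if $H$ is convex, or if $J$ is blockwise semiconvex near $\bz^*$ and {\rm(P)} holds at $\bz^*$.
\end{itemize}
\end{theorem}
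\begin{proof}
Let $J^*:=\lim_kJ(\bz^k)$, and apply Lemma \ref{lem:KL} to a ball containing the iterates. By Lemma \ref{lem:desc}(iii), $\bu^j$ is $(t^2,Lt)$-stationary for $t=2^{-j}$. So $J(\bu^j)-J^*\le\psi(2^{-j})$ for large $j$. Stage $j+1$ starts at $\bu^j$, and Lemma \ref{lem:desc}(ii) gives
\begin{align}\label{len}
\sum_{k\text{ in stage }j+1}\|\bz^{k+1}-\bz^k\|\le\frac{8}{\eps_{j+1}}\big(J(\bu^j)-J^*\big)\le\frac{16}{\eps_0}\,2^j\psi(2^{-j}).
\end{align}
The right side is summable and every stage is finite, which proves (i). Part (ii) then follows from Lemma \ref{lem:desc}(iv).

For (iii), if $H$ is convex then $\pc J=\nabla\Phi+\partial H=\partial J$. Suppose instead that $J$ is blockwise semiconvex with modulus $\alpha$ near $\bz^*$. At nearby differentiability points $\bz$, for small $\bu\in E_i$,
\[
J(\bz+\bu)\ge J(\bz)+\langle\nabla J(\bz),\bu\rangle-\tfrac\alpha2\|\bu\|^2 .
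\]
Passing to limits and convex combinations, the same holds at $\bz^*$ with $\bm 0\in\pc J(\bz^*)$ in place of the gradient. Thus $-\nabla_{\bz_i}\Phi(\bz^*)\in\partial_{\bz_i}H(\bz^*)$ for every $i$. By (P), $\bm 0\in\nabla\Phi(\bz^*)+\partial H(\bz^*)=\partial J(\bz^*)$.
\end{proof}

\subsection{Complexity and convergence rate}
The next theorem needs neither definability nor boundedness.

\begin{theorem}\label{thm:cx}
Suppose that Assumption \ref{ass} holds, and let $\delta\in(0,1]$ and $\eps\in(0,L]$. Run Algorithm \ref{alg:main} with $(\delta_0,\eps_0)=(\delta,\eps)$, and put
\[
K:=\frac{82L^2}{\eps^2}\Big(1+\frac{16\Delta}{\delta\eps}\Big).
\]
The first null step occurs at a $(\delta,\eps)$-stationary point, after at most $1+16\Delta/(\delta\eps)$ eASAP cycles. Up to that step, the algorithm uses
\begin{itemize}
\item[(i)] in the subgradient mode, at most $K$ subgradients and $O\big(Kp\log^2(2pM/\eps)\big)$ evaluations;
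\item[(ii)] in the value mode, $O\big(KN\log(2NM/\eps)+Kp\log^2(2NM/\eps)\big)$ evaluations.
\end{itemize}
The implied constants are absolute. In the blockwise semiconvex case of Remark \ref{rem:semi}, $M=L+\alpha$ and an evaluation is one value of $J$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:desc}, stage $0$ ends at such a point after at most $K$ calls of \textsc{Probe}. Theorem \ref{thm:mvt} and \eqref{q} bound the cost of each call. The tests \eqref{test} add $O(K)$ evaluations.
\end{proof}

\begin{remark}
Linear dependence on $N$ is unavoidable for deterministic methods that see only values, if $\eps<L$ and $\delta\le\Delta/L$. Suppose that at most $N-2$ values are requested and all answers are $0$. The queries and the output then lie in a hyperplane $\langle\ba,\bz-\bz^0\rangle=0$ with $\|\ba\|=1$. The convex function $\max\{L\langle\ba,\bz-\bz^0\rangle,-\Delta\}$ fits the answers, and its gradient is $L\ba$ on the $\delta$-ball around the output.
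\end{remark}

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:conv}, let $J$ be semialgebraic, and let $T_k$ be the number of evaluations made in iterations $0,\ldots,k$. Then $\|\bz^k-\bz^*\|=O(T_k^{-\gamma/6})$, with $\gamma>0$ as in Lemma \ref{lem:KL}.
\end{corollary}
\begin{proof}
Let iteration $k$ belong to stage $j$. Summing \eqref{len} gives $\|\bz^k-\bz^*\|=O(2^{-\gamma j})$. By Lemma \ref{lem:desc}, stages $0,\ldots,j$ make $O(32^j)$ calls of \textsc{Probe}, each with $O((j+1)^2)$ evaluations. Hence $T_k=O(64^j)$.
\end{proof}

\section{Application to multimodal data fusion}\label{sec:app}

Consider the coupled CANDECOMP/PARAFAC model of \cite{FCC16,GCZH24} with a ridge term,
\begin{align}\label{cp}
\frac12\big\|\mathcal Y-\llbracket\bA_1,\bA_2,\bA_3\rrbracket\big\|_F^2+\frac12\big\|\mathcal Y'-\llbracket\bB_1,\bB_2,\bB_3\rrbracket\big\|_F^2+\frac\varrho2\big(\|\bA\|_F^2+\|\bB\|_F^2\big)+H(\bA,\bB).
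\end{align}
Here $\mathcal Y,\mathcal Y'$ are data tensors, and $\bA,\bB$ stack the factor matrices. We take $\varrho>0$ because rescaling the factors would otherwise make the sublevel sets unbounded. For a matrix $\bm P$, let $\bm r:=\mathrm{vec}(\bA-\bm P\bB)$, and let $\mu,c>0$.

\begin{corollary}
Let $H$ be the Laplacian coupling $\mu\|\bm r\|_1$, the uniform coupling $\mu\|\bm r\|_\infty$, or the nonconvex capped coupling $\mu\sum_l\min\{|r_l|,c\}$. For every initial point, the objective \eqref{cp} satisfies Assumption \ref{ass} with $p=6$ and suitable $L,M$. With these constants, Theorem \ref{thm:cx} applies, and the iterates of Algorithm \ref{alg:main} converge with finite length to a Clarke critical point $\bz^*$. For the first two couplings, $\bm 0\in\partial J(\bz^*)$.
\end{corollary}
\begin{proof}
The objective is semialgebraic, locally Lipschitz and coercive, and its smooth part is convex in each factor matrix. For the two convex couplings take $R_i=0$. For the capped coupling take the convex function $R_i=\mu\sum_l\max\{|r_l|-c,0\}$, so that $H+R_i=\mu\|\bm r\|_1$. Compactness of the initial sublevel set provides $L$ and $M$ and bounds the iterates. Theorem \ref{thm:conv} gives the rest.
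\end{proof}

\section{Concluding remarks}\label{sec:end}

For Lipschitz objectives, blockwise semiconvexity is enough to reach joint Goldstein stationarity deterministically. With values only, the cost matches the randomized bound up to logarithms. With Clarke subgradients, the number of blocks replaces the dimension. For definable objectives and bounded iterates, the safeguarded eASAP converges to a Clarke critical point without the product inclusion and without the Aubin property.

These are oracle complexity results, and we report no numerical experiments. A call of \textsc{Probe} shrinks its radius by a factor of up to $4^{(p+N)q^2}$. Such scales have polynomially many digits but lie beyond standard floating-point precision. We do not know whether they can be avoided, or whether the factor $p$ in Theorem \ref{thm:cx}(i) is necessary. Non-Lipschitz and extended-valued couplings are not covered.

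\end{document}
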